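\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[top=1in,left=1in,right=1in,bottom=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\f}{\varphi}
\newcommand{\pa}{\partial}

\title{Boundary null controllability of the overdamped plate equation on plane domains, for almost every damping coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let\footnote{Key words: structural damping, boundary control, coupled heat equations, Schwarz function. MSC numbers: 93B05, 93B07, 93C20, 74K20.}
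$-A$ be the Dirichlet Laplacian on a smooth, bounded, connected domain in $\bR^2$. We study the hinged plate
$$u_{tt}+\Delta^2u+\rho A^\al u_t=0$$
in the overdamped range: $\al=1$, $\rho>2$, or $1<\al<3/2$, $\rho>0$. For all $\rho$ outside a set of Hausdorff dimension zero, one moment control on any nonempty open part of the boundary brings the plate to rest in any positive time. For $\al=1$, so does one Dirichlet control. There are no exceptional $\rho$ if the domain is simply connected and analytic, and its Schwarz function continues inside the domain to a finite algebraic branch point. This covers all noncircular ellipses. On the disk, the exceptional set contains a dense $G_\delta$. We also prove that finitely many heat equations on a smooth plane domain can be steered to zero by one common boundary control, for almost every choice of the diffusion coefficients.
\end{abstract}

\section{Introduction}

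Let $\Omega\subset\bR^2$ be bounded and connected, with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_1\subset\Gamma$ be open and nonempty. For $T>0$ put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $\Sigma_1=\Gamma_1\times(0,T)$. Let $A=-\Delta$ on $H^2(\Omega)\cap H^1_0(\Omega)$, with eigenvalues $\om_j\asymp j$ and real orthonormal eigenfunctions $\f_j$. The scale of spaces defined by the powers $A^{p/2}$ is denoted $X^p$.

We consider the structurally damped plate
\begin{eqnarray}
u_{tt}+\Delta^2u+\rho A^\al u_t&=&0\ \mbox{ on }Q,\label{plate}\\
u=1_{\Gamma_1}f,\quad \Delta u&=&1_{\Gamma_1}g\ \mbox{ on }\Sigma,\\
u(\cdot,0)=u^0,\quad u_t(\cdot,0)&=&u^1.\label{init}
\end{eqnarray}
Only one of the two controls will act. The Dirichlet control $f$ is used only for $\al=1$, when the damping term is $-\rho\Delta u_t$. Solutions are understood by transposition. This means that the Fourier coefficients of $u$ satisfy
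\begin{equation}\label{modal}
u_j''+\rho\om_j^\al u_j'+\om_j^2u_j=F_j:=\int_{\Gamma_1}(g-\om_jf-\rho f_t)\,\pa_\nu\f_j .
\end{equation}

A free mode with eigenvalue $\om$ behaves like $e^{-\la t}$, where $\la$ is one of
\begin{equation}\label{roots}
\la^\pm(\om)=\tfrac12\Big(\rho\om^\al\pm\sqrt{\rho^2\om^{2\al}-4\om^2}\Big).
\end{equation}
We assume throughout that $1\le\al<3/2$ and $\rho\in I_\al$, where
$$I_1=(2,\infty),\qquad I_\al=(0,\infty)\ \mbox{ for }\al>1.$$
Then both rates are real for large $\om$, and the slow rates $\la^-(\om_i)$ are mixed with the fast rates $\la^+(\om_j)$ on one half line. A single control has to tell the two families apart. Avdonin and Edward \cite[Section 2.3]{AE1} point out that a gap condition becomes a question in number theory in this range, and they confine their study to $\al\le1$, $\rho<2$. On a general plane domain there is no formula for the eigenvalues. Moreover $\sum1/\la^-(\om_j)$ diverges, so the exponentials have no biorthogonal family, whatever the value of $\rho$.

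We say that the plate is {\it null-controllable from $\Gamma_1$ with cost exponent $\beta$} if there is a constant $C$ such that the following hold for all $T>0$ and $(u^0,u^1)\in X^1\times X^{-1}$.

A) With $f=0$, some $g\in L^2(\Sigma_1)$ gives $u(\cdot,T)=u_t(\cdot,T)=0$, and
$$\|g\|_{L^2(\Sigma_1)}\le Ce^{C/T^\beta}\big(\|u^0\|_{X^1}+\|u^1\|_{X^{-1}}\big).$$

B) If $\al=1$, the same is achieved with $g=0$ by some $f\in H^2_0(0,T;L^2(\Gamma_1))$, whose norm in that space obeys the same bound.

Our main result needs no geometric hypothesis.

\begin{thm}\label{T1}
Let $\Omega\subset\bR^2$ be smooth, bounded and connected, and let $1\le\al<3/2$. There is a set $\mathcal E\subset I_\al$ of Hausdorff dimension zero, depending only on $\Omega$ and $\al$, such that for $\rho\in I_\al\setminus\mathcal E$ the plate is null-controllable from every nonempty open set $\Gamma_1\subset\Gamma$. The cost exponent can be any $\beta>3$ if $\al=1$, and any
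$\beta>\max\{1/(\al-1),\,1/(3-2\al)\}$ if $\al>1$.
\end{thm}

Whether exceptional values really occur depends on the shape of the plate. Suppose $\Omega$ is simply connected and $\Gamma$ is real-analytic. The {\it Schwarz function} $S$ is the holomorphic function near $\Gamma$ with $S(z)=\bar z$ on $\Gamma$. We call $z_0\in\Omega$ a {\it focus} if $S$ can be continued along a path in $\Omega$ up to $z_0$, and has there a finite algebraic branch point:
\begin{equation}\label{puiseux}
S(z)=\sum_{l\ge0}s_l(z-z_0)^{l/m},\qquad s_l\ne0\mbox{ for some $l$ not divisible by $m$}.
\end{equation}
For a noncircular ellipse these are the usual foci. A disk has no focus in this sense, since its Schwarz function is rational.

\begin{thm}\label{T2}
Let $\Omega$ be simply connected with real-analytic boundary, and suppose it has a focus. Let $1\le\al<3/2$. Then for every $\rho\in I_\al$ the plate is null-controllable from every nonempty open set $\Gamma_1\subset\Gamma$, with any cost exponent $\beta>1/(3-2\al)$.
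\end{thm}

\begin{cor}\label{C1}
Let $\Omega$ be simply connected with real-analytic boundary. Suppose $\Gamma$ lies in the zero set of a real polynomial whose homogeneous part of top degree is not divisible by $x^2+y^2$. Then the conclusion of Theorem \ref{T2} holds. In particular it holds for every noncircular ellipse, and for $\{x^4+y^4<1\}$.
\end{cor}

The exceptional set cannot be removed from Theorem \ref{T1}.

\begin{thm}\label{T3}
Let $\Omega$ be a disk, $\Gamma_1=\Gamma$, $f=0$ and $1\le\al<3/2$. There is a dense $G_\delta$ subset of $I_\al$ such that, for $\rho$ in this set and any $T>0$, some state in $X^1\times X^{-1}$ cannot be brought to rest at time $T$ by any $g\in L^2(\Sigma)$.
\end{thm}

For $\al=1$ the overdamped plate is equivalent to two heat equations with different diffusion coefficients. Our method applies to any number of them. Consider
\begin{equation}\label{heat}
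\pa_tv_i=d_i\Delta v_i\ \mbox{ on }Q,\qquad v_i=1_{\Gamma_1}h\ \mbox{ on }\Sigma,\qquad i=1,\dots,n,
\end{equation}
where the same scalar control $h$ enters every equation.

\begin{thm}\label{T4}
Let $\Omega\subset\bR^2$ be smooth, bounded and connected, and let $\Gamma_1\subset\Gamma$ be open and nonempty. For almost every $(d_1,\dots,d_n)\in(0,\infty)^n$ and every $T>0$, each initial state of \eqref{heat} in $L^2(\Omega)^n$ can be steered to zero at time $T$ by some $h\in L^2(\Sigma_1)$. If $n=2$, the exceptional ratios $d_2/d_1$ form a set of Hausdorff dimension zero. If $n=2$ and $\Omega$ is as in Theorem \ref{T2}, the conclusion holds whenever $d_1\ne d_2$.
\end{thm}

The main ingredient of Theorems \ref{T1} and \ref{T4} is abstract, and we state it here. By a {\it system} we mean a pair $(L,\cB)$ of the following kind. The operator $L$ acts in a Hilbert space $\cH$. It is the orthogonal sum of a positive definite self-adjoint operator with discrete spectrum and, possibly, a finite-dimensional operator with spectrum in $\{\mathrm{Re}\,\la>0\}$. Let $\cH_\La$ be the span of the generalized eigenvectors with $|\la|\le\La$. The observation operator $\cB$ takes values in a Hilbert space $Y$, and for some integer $p$,
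$$\|\cB W\|\le C\|L^pW\|,\qquad \dim\cH_\La\le C\La^p .$$
For $W\in\cH_\La$ we write
$$Z=L/\La,\qquad N_n(W)=\max_{0\le l\le n}\|\cB Z^lW\|.$$
Thus $N_n(W)$ measures the first $n$ time derivatives of the output $\cB e^{-tL}W$. We use the following quantitative form of Kalman's condition:
\begin{equation}\tag{$K_\si$}
\|W\|\le e^{\La^\si}N_{\La^\si}(W)\quad\mbox{for all large $\La$ and all }W\in\cH_\La .
\end{equation}
The system has {\it order at most $\si$} if $(K_{\si'})$ holds for every $\si'>\si$. This property is unchanged when $L$ is multiplied by a positive constant. We will see that an order less than $1$ implies observability in every time.

\begin{prop}\label{P1}
Let $(L_i,\cB_i)$, $i=1,2$, be self-adjoint systems with the same output space. Suppose both have order at most $\si<1$, and $\dim\cH_{i,\La}\le C\La$. Then for all $d>0$ outside a set of Hausdorff dimension zero, the system
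$$L=L_1\oplus dL_2,\qquad \cB(W_1,W_2)=\cB_1W_1+\cB_2W_2$$
has order at most $(1+\si)/2$.
\end{prop}

The idea is as follows. The determinant of a suitable observability Gramian is a polynomial in $d$. It can be bounded below when $d$ is very small, because the two spectra are then far apart. Remez's inequality carries this bound to most $d$. The result is much too weak to control the least eigenvalue of the Gramian, but it shows that only about $\La^{(1+\si)/2}$ eigenvalues are very small. That many directions can be removed by a polynomial in $\pa_t$ of the same degree, at a cost which the dissipation absorbs.

The proof uses the Weyl law of the plane, and we make no claim in higher dimensions. We do not claim that the cost exponents are optimal, and we do not characterize the domains for which $\mathcal E$ can be taken empty.

The rest of the paper runs as follows. After a review of earlier work, Section 2 reduces controllability to $(K_\si)$ and treats each family of rates separately. Proposition \ref{P1} and Theorem \ref{T1} are proved in Section 3, Theorem \ref{T2} and Corollary \ref{C1} in Section 4, and Theorems \ref{T3} and \ref{T4} in Section 5. The appendix contains the passage from $(K_\si)$ to observability.

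\subsection{Literature review}

For interior controls, Miller \cite{M1} proved null controllability from any open set when $1/2<\al<3/2$. His boundary result concerns $\al=1$ and a full face of a product domain. Boundary control by the moment method is studied by Hansen \cite{H}, and for product domains and the disk in \cite{AE1}. For the beam, see \cite{AE2,AE3}. The possibility that the two families \eqref{roots} collide is discussed in \cite[Lemma 1]{AEI}, where it is overcome by using two interior controls.

We note that the static inequality stated as Proposition 3 in \cite{AE1} cannot hold on a proper subrectangle, since a nonzero function may vanish there. We do not use it. Its role is played here by $(K_\si)$, which involves time derivatives of the output.

For two heat equations on an interval, the dependence on $d=d_2/d_1$ is well understood. Approximate controllability fails when $\sqrt d$ is rational \cite{FGT}, and null controllability also fails for some irrational values \cite{LdT}. The minimal control time is a condensation index, which vanishes for almost every $d$ \cite{ABGT2}. Theorem \ref{T3} is the counterpart of these negative results, and its proof uses only radial modes. In higher dimensions, the boundary results known to us for systems with one control use a product structure \cite{BBGO}, or equal diffusion coefficients and the geometric control condition \cite{AL}. See \cite{O} for approximate controllability, and \cite{ABGT1} for a survey of the open problems. We know of no published null controllability theorem for \eqref{heat} with $n\ge2$, or for the overdamped plate with one boundary control, on a general plane domain.

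Several of our tools are borrowed. We use the boundary interpolation inequality of Lebeau and Robbiano \cite{LR}, and Miller's telescoping form \cite{M2} of their iteration. Lower bounds for determinants outside small parameter sets are familiar from the theory of quasi-periodic operators \cite{B}. The continuation of solutions of the Helmholtz equation through the Riemann function and the Schwarz function is classical \cite{V,D,Mi}, and was applied to eigenfunctions in \cite{TZ}. Singularities of the Schwarz function were used by Ebenfelt \cite{Eb} to obstruct overdetermined eigenfunctions in the Pompeiu problem. Section 4 uses them, in quantitative form, to separate two Dirichlet problems.

\section{Spectrum, duality, and spectral inequalities}

Constants $c,C>0$ may change from line to line. They never depend on the large parameters $\La$ and $\mu$.

\subsection{The system associated with the plate}

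Put $\si_\al=1/(4-2\al)\in[1/2,1)$. As $|\om|\to\infty$ in the right half plane,
$$\la^+(\om)\sim c_+\om^\al,\qquad\la^-(\om)\sim c_-\om^{2-\al},\qquad c_+c_-=1.$$
If $\al=1$ these are equalities, with $c_+>1$ and $c_++c_-=\rho$. By Rouch\'e's theorem, for large $\mu$ the inverse functions $\om^\pm(\la)$ are holomorphic on the disk $|\la-\mu|\le\mu/2$. On that disk,
\begin{equation}\label{inv}
|\om^\pm(\la)|\le C\mu^{2\si_\al},\qquad|\om^-(\la)-\om^+(\la)|\ge c\mu^{2\si_\al}.
\end{equation}

Consider the solutions of the time-reversed adjoint equation
\begin{equation}\label{adj}
w_{tt}+A^2w+\rho A^\al w_t=0
\end{equation}
that involve finitely many $\f_j$. Choose $\la_0$ so large that all rates of modulus at least $\la_0$ are real and simple, and lie in the range where $\la^\pm$ are increasing. If $\al=1$, take $\la_0=0$. Let $\cH^\pm$ be the closed span in $L^2(\Omega)$ of the $\f_j$ with $|\la^\pm(\om_j)|\ge\la_0$. Let $\cH^0$ be the finite-dimensional space of solutions made from the remaining rates, including a possible double root. Each solution is then of the form
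$$w(t)=w^0(t)+e^{-t\la^-(A)}W^-+e^{-t\la^+(A)}W^+ ,$$
and we identify it with $W=(w^0,W^-,W^+)\in\cH^0\oplus\cH^-\oplus\cH^+$. Let $L$ act as $-\pa_t$, and put $\cB W=\pa_\nu w(0)|_{\Gamma_1}$. Since $\om\le C|\la^\pm(\om)|^2$, this is a system with $p=2$ and $Y=L^2(\Gamma_1)$. We call it the {\it plate system}, and we call its restrictions to $\cH^\pm$ its two {\it branches}.

A number $\la$ solves $\la^2-\rho\om^\al\la+\om^2=0$ for at most two values $\om>0$. Indeed, $\om=|\la|$ if $\la$ is not real, and otherwise Descartes' rule of signs applies. Hence
\begin{equation}\label{eigv}
\begin{array}{l}
\mbox{each eigenvector of $L$ is a solution $e^{-\la t}\f$, where $\f$ is an eigenfunction of $A$}\\
\mbox{or a sum of two eigenfunctions with distinct eigenvalues.}
\end{array}
\end{equation}

\subsection{Reduction to a Kalman inequality}

The following proposition is proved in the appendix.

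\begin{prop}\label{P2}
Suppose a system has order at most $\si<1$, and let $\beta>\si/(1-\si)$. Then for all $T>0$ and $W\in\bigcup_\La\cH_\La$,
\begin{equation}\label{obs}
\|L^2e^{-TL}W\|\le Ce^{C/T^\beta}\|\cB e^{-tL}W\|_{L^2(0,T;Y)}.
\end{equation}
\end{prop}

\begin{lemma}\label{dual}
If the plate system has order at most $\si<1$, then the plate is null-controllable from $\Gamma_1$ with any cost exponent $\beta>\si/(1-\si)$.
\end{lemma}

Proof: We may assume $T\le1$. Multiply \eqref{modal} by $w_j(T-t)$, integrate, and sum over $j$. We find that $u(T)=u_t(T)=0$ if and only if, for all solutions $w$ as above,
\begin{equation}\label{mom}
\int_0^T\sum_jF_j(t)w_j(T-t)\,dt=-\langle u^1,w(T)\rangle-\langle u^0,w_t(T)+\rho A^\al w(T)\rangle .
\end{equation}
The right side is bounded by $C(\|u^0\|_{X^1}+\|u^1\|_{X^{-1}})\|L^2e^{-TL}W\|$. If $f=0$, the left side is $\int_{\Sigma_1}g(t)\pa_\nu w(T-t)$. So A) follows from \eqref{obs} and the Hahn--Banach theorem.

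Now let $\al=1$ and $g=0$. Take $f=\chi*h$, where $h\in L^2(0,T/2;L^2(\Gamma_1))$, and $\chi\in C_0^\infty(0,T/4)$ is nonnegative with integral $1$. We can arrange that $\|f\|_{H^2}\le CT^{-2}\|h\|_{L^2}$. Since $\rho\la-\om=\la^2/\om$, an integration by parts turns the left side of \eqref{mom} into
$$\int_0^{T/2}\!\!\int_{\Gamma_1}h(t)\,\pa_\nu\tilde w(T/2-t).$$
Here $\tilde w$ is obtained from $w$ by multiplying each mode by
$$\frac{\la^2}{\om}\,e^{-\la T/2}\int\chi(s)e^{\la s}ds\ \ge\ c\,e^{-\la T/2}.$$
Therefore $\|L^2e^{-TL}W\|\le C\|L^2e^{-TL/2}\tilde W\|$. We apply \eqref{obs} to $\tilde W$ in time $T/2$ and conclude as before. $\Box$

\medskip
For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients. We will often use that
\begin{equation}\label{poly}
N_n(P(Z)W)\le|P|_1\,N_{n+\deg P}(W).
\end{equation}

\begin{lemma}\label{finite}
Consider a system with $L=L_0\oplus L_1$, where the two parts have disjoint spectra. Suppose $L_0$ is finite-dimensional and has no eigenvector in $\ker\cB$. Suppose $L_1$ is self-adjoint and satisfies $(K_\si)$. Then $L$ satisfies $(K_{\si'})$ for every $\si'>\si$.
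\end{lemma}

Proof: Let $P$ be the characteristic polynomial of $L_0$, of degree $r$. Then $P(L)W=P(L_1)W_1$, and $|P|\ge c$ on the spectrum of $L_1$. By $(K_\si)$ and \eqref{poly},
$$\|W_1\|\le C\La^re^{\La^\si}N_{\La^\si+r}(W).$$
By the finite-dimensional Hautus test,
$$\|W_0\|\le C\max_{l\le r}\|\cB L_0^lW_0\|\le C\La^r\big(N_r(W)+\La^p\|W_1\|\big).\quad\Box$$

\subsection{Window estimate}

For large $\mu$, let $\mathcal W_\mu$ be the spectral subspace of $L$ for the interval $|\la/\mu-1|\le1/16$. Put $D_\mu=8(L/\mu-1)$, so that $\|D_\mu\|\le1/2$ on $\mathcal W_\mu$.

\begin{lemma}\label{window}
Let $1/2\le\si<1$. Suppose that a system has no eigenvector in $\ker\cB$. Suppose also that for every $\si_1>\si$ and all large $\mu$,
\begin{equation}\label{win}
\|V\|\le e^{\mu^{\si_1}}\sup_{l\ge0}\|\cB D_\mu^lV\|,\qquad V\in\mathcal W_\mu .
\end{equation}
Then the system has order at most $\si$.
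\end{lemma}

Proof: Fix $\si<\si_1<\si_2<\si_3$. Let $b(x)=c\,x^{-1}\sin^4(\theta\sqrt x)$, with $c,\theta$ chosen so that the maximum of $b$ on $[0,\infty)$ equals $1$ and is attained only at $x=1$. The function $b$ is entire, and $|b(x)|\le Ce^{C\sqrt{|x|}}$. Fix an integer $J$ such that
$$b(x)^J\le\frac1{16(1+x)^2}\qquad\mbox{for }x\ge0,\ |x-1|\ge1/16 .$$

Let $W$ have spectrum in $[\mu_0,\La]$, where $\mu_0$ will be chosen large. Let $\mu$ be an eigenvalue in this interval, and $W_\mu$ the component of $W$ in its eigenspace. Put $m=\lceil\mu^{\si_2}\rceil$, and let $V$ be the projection of $b(L/\mu)^{Jm}W$ on $\mathcal W_\mu$. Then $\|W_\mu\|\le\|V\|\le\|W\|$.

If $l>m$, then $\|\cB D_\mu^lV\|\le C\mu^p2^{-m}\|W\|$. If $l\le m$, let
$$F(\la)=b(\la/\mu)^{Jm}\big(8(\la/\mu-1)\big)^l .$$
On the positive axis outside the window we have $|F(\la)|\le2^{-m}(1+\la/\mu)^{-m}$. Hence
$$\|\cB D_\mu^lV-\cB F(L)W\|\le C\mu^p2^{-m}\|W\|.$$
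On the circle $|\la|=e\La$ we have $|F|\le\exp(Cm\sqrt{\La/\mu})\le\exp(C\La^{\si_2})$, because $\si_2\ge1/2$. Expand $F$ in powers of $\la/\La$, and put $n=\La^{\si_3}$. Cauchy's inequalities give
$$\|\cB F(L)W\|\le e^{C\La^{\si_2}}\big(N_n(W)+\La^pe^{-n}\|W\|\big).$$
By \eqref{win}, for large $\La$,
$$\|W_\mu\|\le e^{C\La^{\si_2}}N_n(W)+\Big(C\mu^pe^{\mu^{\si_1}}2^{-\mu^{\si_2}}+e^{-n/2}\Big)\|W\|.$$
We sum over the eigenvalues $\mu\in[\mu_0,\La]$. If $\mu_0$ and $\La$ are large, the coefficients of $\|W\|$ add up to less than $1/2$. So the part of the system above $\mu_0$ satisfies $(K_{\si_3})$, and Lemma \ref{finite} completes the proof. $\Box$

\medskip
We recall the boundary interpolation inequality of \cite[Section 3]{LR}. There are $C$ and $\theta\in(0,1)$ such that, if $v$ is smooth on $[0,1]\times\overline\Omega$, harmonic, and zero on $(0,1)\times\Gamma$, then
$$\|v\|_{H^1((1/4,3/4)\times\Omega)}\le C\|v\|_{H^1((0,1)\times\Omega)}^{1-\theta}\|\pa_\nu v\|_{L^2((0,1)\times\Gamma_1)}^\theta .$$
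Let $V$ be a combination of eigenfunctions with $\om_j\le k^2$, and take $v=\cosh(s\sqrt A)V$. We obtain
\begin{equation}\label{LRi}
\|V\|\le Ce^{Ck}\sup_{0\le s\le1}\|\pa_\nu\cosh(s\sqrt A)V\|_{L^2(\Gamma_1)}.
\end{equation}
In particular, no eigenfunction has $\pa_\nu\f=0$ on $\Gamma_1$.

\begin{lemma}\label{branch}
Each branch of the plate system has order at most $\si_\al$. For large $\mu$ it satisfies
\begin{equation}\label{win1}
\|V\|\le e^{C\mu^{\si_\al}}\sup_{l\ge0}\|\cB D_\mu^lV\|,\qquad V\in\mathcal W_\mu\cap\cH^\pm .
\end{equation}
In particular, the system $(A,\pa_\nu|_{\Gamma_1})$ has order at most $1/2$.
\end{lemma}

Proof: On $\mathcal W_\mu\cap\cH^\pm$ we have $A=\om^\pm(L)$. By \eqref{inv} and Cauchy's inequalities,
$$\cosh(s\sqrt A)=\sum_la_l(s)D_\mu^l,\qquad|a_l(s)|\le4^{-l}e^{C\mu^{\si_\al}}.$$
So \eqref{win1} follows from \eqref{LRi}, and Lemma \ref{window} applies. The last assertion is the case $\al=1$. $\Box$

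\section{Proof of Theorem \ref{T1}}

\subsection{Removing a subspace of small dimension}

The next lemma is finite-dimensional. In it, $N_n(W)=\max_{l\le n}\|\cB Z^lW\|$ for the given $Z$.

\begin{lemma}\label{codim}
Let $Z=Z_1\oplus Z_2$ be self-adjoint on a finite-dimensional space $E_1\oplus E_2$. Suppose the spectra of $Z_1$ and $Z_2$ lie in $[0,1]$, at distance at least $\gamma\in(0,1]$ from each other. Let $M\ge1$ and $\|\cB\|\le M$. Suppose that
\begin{equation}\label{part}
\|V\|\le MN_n(V)
\end{equation}
holds on $E_1$, on $E_2$, and on some subspace $E$ of $E_1\oplus E_2$ of codimension at most $r$. Then
$$\|W\|\le5M^5(48/\gamma^2)^rN_{n+r}(W),\qquad W\in E_1\oplus E_2 .$$
\end{lemma}

Proof: Put $\varepsilon=N_{n+r}(W)$. The polynomials of degree at most $r$ form a space of dimension $r+1$. So there is one with $|P|_1=1$ and $P(Z)W\in E$. By \eqref{poly} and \eqref{part},
$$\|P(Z)W\|\le M\varepsilon .$$
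Write $P=P_1P_2$, where $P_2$ is monic and has as its roots those roots of $P$ within $\gamma/2$ of the spectrum of $Z_2$. Then $|P_2|_1\le3^r$, and $|P_2|\ge(\gamma/2)^r$ on the spectrum of $Z_1$.

If $\zeta$ is a root of $P_1$ and $x$ is in the spectrum of $Z_2$, then $|x-\zeta|\ge\gamma(1+|\zeta|)/8$. Since $|P_1|_1\ge3^{-r}$, it follows that $|P_1|\ge(\gamma/24)^r$ on the spectrum of $Z_2$. Hence
$$\|P_2(Z_2)W_2\|\le(24/\gamma)^rM\varepsilon .$$
Now $P_2(Z_1)W_1=P_2(Z)W-P_2(Z_2)W_2$, so
$$N_n(P_2(Z_1)W_1)\le3^r\varepsilon+M^2(24/\gamma)^r\varepsilon .$$
By \eqref{part} on $E_1$ we get $\|W_1\|\le2M^3(48/\gamma^2)^r\varepsilon$. By \eqref{part} on $E_2$ we get $\|W_2\|\le M(\varepsilon+M\|W_1\|)$. $\Box$

\subsection{Proof of Proposition \ref{P1}}

By exchanging the two systems and rescaling, it suffices to consider $d\in(0,1]$. Fix a small $\delta>0$. For a large integer $\La$, put
$$n=\lceil\La^{\si+\delta}\rceil,\qquad B=\La^n,\qquad\gamma=e^{-\La^\delta}.$$
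Let $Z_i=L_i/\La$ on $\cH_{i,\La}$. We work on $\cH_{1,\La}\oplus\cH_{2,\La}$, whose dimension $q$ is at most $C\La$, with the operator $Z(d)=Z_1\oplus dZ_2$. The seminorms $N_l$ refer to $Z(d)$. For large $\La$,
\begin{equation}\label{single}
\La^{-2}\le Z_i\le1,\qquad\|\cB_i\|\le B,\qquad\|W_i\|\le e^n\max_{l\le n}\|\cB_iZ_i^lW_i\|.
\end{equation}

{\it Step 1: one good value of $d$.} Put $N=N_{3n}(W)$. For $2n\le l\le3n$,
$$\|\cB_1Z_1^lW_1\|\le N+d^{2n}B\|W_2\|.$$
We apply \eqref{single} to $Z_1^{2n}W_1$, and use $e^n\le B$ and $\|Z_1^{-2n}\|\le B^4$. This gives
$$\|W_1\|\le B^5\big(N+d^{2n}B\|W_2\|\big).$$
For $l\le n$ we have $d^n\|\cB_2Z_2^lW_2\|\le N+B\|W_1\|$. So by \eqref{single},
$$\|W_2\|\le Bd^{-n}\big(N+B\|W_1\|\big)\le2B^7d^{-n}N+B^8d^n\|W_2\|.$$
At $d_0=\La^{-9}$ we have $d_0^n=B^{-9}$, and the last term can be absorbed. Therefore
\begin{equation}\label{d0}
\|W\|\le B^{17}N_{3n}(W)\qquad\mbox{for }d=d_0 .
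\end{equation}

{\it Step 2: the determinant.} Let
$$\mathcal G(d)=\sum_{l=0}^{3n}Z(d)^l\cB^*\cB Z(d)^l,\qquad P(d)=\det\mathcal G(d).$$
For $d\in[0,1]$ we have $0\le\mathcal G(d)\le B^3$. The function $P$ is a real polynomial of degree at most $J=6nq$, and \eqref{d0} gives $P(d_0)\ge B^{-34q}$. Remez's inequality \cite[Section 5.1]{BE} states that
$$\max_{[0,1]}|P|\le(4/|E|)^J\sup_E|P|$$
for measurable $E\subset[0,1]$. Hence the set of $d\in[0,1]$ where
$$P(d)<B^{-34q}(\gamma/4)^J$$
has measure at most $\gamma$. It consists of at most $J+1$ intervals.

The set of $d$ for which the spectra of $Z_1$ and $dZ_2$ are closer than $\gamma$ is covered by $q^2$ intervals of length $2\La^2\gamma$. Let $E_\La$ be the union of the two sets. It is covered by at most $\La^C$ intervals of length $2\La^2e^{-\La^\delta}$. So the set $\mathcal E_\delta$ of those $d$ that belong to infinitely many $E_\La$ has Hausdorff dimension zero.

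{\it Step 3: counting small eigenvalues.} Fix $d\in(0,1]\setminus\mathcal E_\delta$. For large $\La$ we have $d\notin E_\La$, and so
$$P(d)\ge\exp(-C\La^{1+\si+2\delta}).$$
Put $\tau=(1+\si)/2+\delta$, and let $r$ be the number of eigenvalues of $\mathcal G(d)$ below $e^{-\La^\tau}$. Then $P(d)\le e^{-r\La^\tau}B^{3q}$, and therefore
$$r\le C\La^{1+\si+2\delta-\tau}=C\La^\tau .$$
On the span of the other eigenvectors, $\|V\|\le e^{\La^\tau}N_{3n}(V)$. The same inequality holds on $\cH_{1,\La}$ and on $\cH_{2,\La}$, by \eqref{single} and because $(e/d)^n\le e^{\La^\tau}$. Lemma \ref{codim} now gives
$$\|W\|\le\exp(C\La^{\tau+\delta})\,N_{C\La^\tau}(W),\qquad W\in\cH_{1,\La}\oplus\cH_{2,\La}.$$

Given a large real number $\La'$, take $\La=\lceil\La'/d\rceil$. The space just considered contains the space $\cH_{\La'}$ of $L_1\oplus dL_2$. Replacing $L/\La$ by $L/\La'$ only increases the seminorms. So $(K_{\tau+2\delta})$ holds. We finish by taking the union of the sets $\mathcal E_\delta$ over a sequence $\delta\to0$. $\Box$

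\subsection{End of the proof}

Every nonempty open subset of $\Gamma$ contains an arc from a fixed countable family. So it is enough to construct $\mathcal E$ for one $\Gamma_1$.

Let $\al=1$. Then $L=c_+(A\oplus dA)$ with $d=c_+^{-2}$, and $\rho\mapsto d$ is a diffeomorphism of $(2,\infty)$ onto $(0,1)$. By Lemma \ref{branch} and Proposition \ref{P1}, the plate system has order at most $3/4$ for $\rho$ outside a set of dimension zero. Lemma \ref{dual} gives the result.

Let $1<\al<3/2$. Here the fast branch is sparse, and no determinant is needed. We exclude two sets of values of $\rho$.

The first consists of those $\rho$ for which two distinct eigenvalues of $A$ share a rate \eqref{roots}. The resultant of the two quadratic equations is a polynomial in $\rho$ that does not vanish at $\rho=0$. So this set is countable.

The second consists of those $\rho$ for which, for some $\delta>0$, infinitely many pairs of real rates satisfy
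\begin{equation}\label{close}
|\la^-(\om_i)-\la^+(\om_j)|<\exp\big(-(i+j)^\delta\big).
\end{equation}
Where the rates are real, $\pa_\rho\la^+(\om)\ge\om^\al/2$ and $\la^-=\om^2/\la^+$ decreases with $\rho$. So \eqref{close} confines $\rho$ to an interval of length $C\exp(-(i+j)^\delta)$. Hence the second set has dimension zero.

Fix $\rho$ outside both sets, and $\delta>0$. For large $\La$, the spectra of $L/\La$ on $\cH^-_\La$ and on $\cH^+_\La$ are at distance at least $\gamma=e^{-\La^\delta}$. We apply Lemma \ref{codim} with
$$E=E_1=\cH^-_\La,\qquad E_2=\cH^+_\La,\qquad r=\dim\cH^+_\La\le C\La^{1/\al}.$$
By Lemma \ref{branch}, we may take $n=\lceil\La^{\si_\al+\delta}\rceil$ and $M=e^n$. It follows that the part of the system on $\cH^-\oplus\cH^+$ has order at most $\max\{1/\al,\si_\al\}$.

By the first exclusion and \eqref{LRi}, no eigenvector in $\cH^0$ lies in $\ker\cB$. So Lemma \ref{finite} gives the same order for the plate system, and Lemma \ref{dual} gives the result. $\Box$

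\section{Proof of Theorem \ref{T2}}

\subsection{Continuation of Neumann data to a focus}

For a finite combination $\f$ of eigenfunctions, put $G_\f=\pa_z\f|_\Gamma$. Since $\f=0$ on $\Gamma$, we have $G_\f=\frac12\bar\nu\,\pa_\nu\f$, where $\nu$ is regarded as a complex number.

Fix $z_*\in\Gamma$ and put $w_*=\bar z_*$. In this section $w$ denotes the complex variable that extends $\bar z$. We thicken a path from $z_*$ to the focus along which $S$ continues, and uniformize \eqref{puiseux} at its end. This produces a simply connected Riemann surface $\cR$ with two holomorphic functions $z,w$. Near a point $p_*\in\cR$ above $z_*$, the function $z$ is a coordinate and $w=S(z)$. Near a point $p_0\in\cR$ there is a coordinate $t$, $|t|<2t_0$, in which
$$z=z_0+t^m,\qquad w=\sum s_lt^l .$$
We can make $z(\cR)$ lie in any prescribed neighborhood of $\overline\Omega$. After shrinking, we identify $\cR$ with the unit disk, so that $p_*=0$ and $z,w$ are holomorphic on its closure.

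For small $x\ge0$, the points $t=x^{1/m}$ and $t=e^{2\pi i/m}x^{1/m}$ both lie above $z_0+x$. For a function $G$ on $\cR$, let $G_1(x),G_2(x)$ be its values at these points. Let $c_1(x),c_2(x)$ be the values of $w_*-w$ there. By \eqref{puiseux}, $c_1-c_2$ is a holomorphic function of $t$ that does not vanish identically. Finally, let
$$R(x)=J_0(2\sqrt x)=\sum_{l\ge0}\frac{(-x)^l}{l!^2}.$$

\begin{lemma}\label{cont}
Let $\f$ be a normalized eigenfunction with eigenvalue $4\ka$. Then $G=G_\f$ extends holomorphically to a fixed neighborhood of $\Gamma$, and from there to $\cR$, with $|G|\le Ce^{C\sqrt\ka}$. For small $x\geq0$,
\begin{equation}\label{mono}
\int_0^x\Big[G_1(\xi)R\big(\ka(x-\xi)c_1(\xi)\big)-G_2(\xi)R\big(\ka(x-\xi)c_2(\xi)\big)\Big]d\xi=0 .
\end{equation}
\end{lemma}

Proof: Apply analytic regularity up to the boundary \cite{MN} to the harmonic function $e^{2s\sqrt\ka}\f$. This shows that $\f$ extends to a fixed complex neighborhood of $\overline\Omega$, with the bound $Ce^{C\sqrt\ka}$. It gives the claim about $G$ near $\Gamma$. It also shows that $\f$ solves the Helmholtz equation in a fixed simply connected domain $\Omega'\supset\overline\Omega$.

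By Vekua's theorem \cite[Chapter I]{V}, $\f=\Phi(z,\bar z)$, where $\Phi(z,w)$ is holomorphic for $z,\bar w\in\Omega'$ and satisfies $\Phi_{zw}=-\ka\Phi$. In particular, $U(z)=\Phi(z,w_*)$ is holomorphic and single-valued in $\Omega'$.

On the noncharacteristic curve $w=S(z)$ we have $\Phi=0$ and $\Phi_z=G$. Near $(z_*,w_*)$, the solution of this Cauchy problem is
$$\Phi(z,w)=\int_{S^{-1}(w)}^zG(\zeta)R\big(\ka(z-\zeta)(w-S(\zeta))\big)d\zeta ,$$
as one checks using $xR''+R'+R=0$. Therefore
\begin{equation}\label{riem}
U(z)=\int_{z_*}^zG(\zeta)R\big(\ka(z-\zeta)(w_*-S(\zeta))\big)d\zeta .
\end{equation}
We continue \eqref{riem} along a closed curve surrounding $\overline\Omega$ and close to $\Gamma$. Since $|R(x)|\le e^{2\sqrt{|x|}}$, the maximum principle gives $|U|+|U'|\le Ce^{C\sqrt\ka}$ on a fixed neighborhood of $\overline\Omega$. We take $z(\cR)$ inside this neighborhood.

For $p,q$ near $p_*$, put $\Psi(p,q)=\Phi(z(p),w(q))$. Then $\Psi(q,q)=0$. Integrating the equation for $\Phi$, we obtain
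\begin{eqnarray}
\Psi(p,q)&=&U(z(p))-U(z(q))-\ka\int_q^p\!\int_{p_*}^q\Psi(p',q')\,dw(q')\,dz(p'),\label{picard}\\
G(p)&=&U'(z(p))-\ka\int_{p_*}^p\Psi(p,q')\,dw(q').\label{Gp}
\end{eqnarray}
Now take $p=\tau_1\zeta$ and $q=\tau_2\zeta$, with $0\le\tau_2\le\tau_1\le1$ and $|\zeta|<1$. We solve \eqref{picard} by iteration, integrating along the radius through $\zeta$. The $l$-th term of the resulting series is holomorphic in $\zeta$, and is bounded by
$$2\sup|U|\,\frac{(C\ka\tau_1\tau_2)^l}{l!^2}.$$
So the sum is $O(e^{C\sqrt\ka})$, and it agrees with $\Psi$ for small $\zeta$. Formula \eqref{Gp} then continues $G$ to $\cR$, with the required bound.

By analytic continuation, \eqref{riem} holds on $\cR$, with $S$ replaced by $w$. We write it at the two points above $z_0+x$, using paths through $p_0$, and subtract. The left sides agree because $U$ is single-valued. The integrals from $p_*$ to $p_0$ also agree. What remains is \eqref{mono}. $\Box$

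\subsection{Separating two eigenvalues}

For $G$ holomorphic and bounded on $|t|<t_0$, put
$$\delta[G]=G_1-G_2,\qquad\psi[G]=(c_1-c_2)G_1 .$$

\begin{lemma}\label{sep}
Given $C_0$, there is $\epsilon>0$ with the following property. Let $K\ge1$ and $r=\epsilon/K$. For complex $\ka\ne\ka'$ with
$$|\ka|,|\ka'|\le K,\qquad|\ka|+|\ka'|\le C_0|\ka-\ka'|,$$
there is a linear map $\cT_{\ka,\ka'}$ into $L^1(0,r)$, holomorphic in $(\ka,\ka')$, such that
$$\|\cT_{\ka,\ka'}G\|_{L^1(0,r)}\le\frac C{|\ka-\ka'|}\sup_{|t|<t_0}|G|$$
and
$$\cT_{\ka,\ka'}G_\f=\left\{\begin{array}{ll}\psi[G_\f]&\mbox{if }A\f=4\ka\f,\\0&\mbox{if }A\f=4\ka'\f.\end{array}\right.$$
\end{lemma}

Proof: Define Volterra operators $\mathbf a,\mathbf b$ on $(0,r)$ by the kernels
$$a(x,\xi)=c_2R'\big(\ka(x-\xi)c_2\big),$$
$$b(x,\xi)=-\pa_x\Big[(x-\xi)\int_0^1R'\big(\ka(x-\xi)(c_2+\theta(c_1-c_2))\big)d\theta\Big],$$
where $c_i=c_i(\xi)$. Since $Kr\le1$,
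$$|a|+|b|\le C,\qquad|\pa_xa|+|\pa_xb|\le CK,\qquad b(x,x)=1 .$$
Differentiating \eqref{mono} in $x$, we see that an eigenfunction with eigenvalue $4\ka$ satisfies
\begin{equation}\label{volt}
(I+\ka\mathbf a)\,\delta[G_\f]=\ka\,\mathbf b\,\psi[G_\f].
\end{equation}

For $\psi\in L^1(0,r)$ and small $\epsilon$, the Neumann series defines $y=(I+\ka\mathbf a)^{-1}\mathbf b\psi$, and $\|y\|_\infty\le C\|\psi\|_1$. Differentiating the equation for $y$ gives $y'=(I+\cN_\ka)\psi$, where
$$\cN_\ka\psi(x)=\int_0^x\pa_xb\;\psi\,d\xi-\ka\,a(x,x)y(x)-\ka\int_0^x\pa_xa\;y\,d\xi .$$
Thus $\|\cN_\ka\psi\|_\infty\le CK\|\psi\|_1$. So $\cN_\ka$ has norm at most $C\epsilon$ on $L^1(0,r)$, and it is holomorphic in $\ka$. By \eqref{volt},
\begin{equation}\label{rel}
\delta[G_\f]'=\ka(I+\cN_\ka)\psi[G_\f]\qquad\mbox{if }A\f=4\ka\f .
\end{equation}

We now define
$$\cT_{\ka,\ka'}G=\big[\ka(I+\cN_\ka)-\ka'(I+\cN_{\ka'})\big]^{-1}\big(\delta[G]'-\ka'(I+\cN_{\ka'})\psi[G]\big).$$
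If $\epsilon$ is small in terms of $C_0$, the inverse exists and has norm at most $2/|\ka-\ka'|$. The last factor has $L^1$ norm at most $C\sup|G|$, because $G$ is holomorphic in $t$ and $Kr\le1$. The two identities follow from \eqref{rel}. $\Box$

\subsection{End of the proof}

We verify the hypotheses of Lemma \ref{window} for the plate system, with $\si=\si_\al$. The theorem then follows from Lemma \ref{dual}, since $\si_\al/(1-\si_\al)=1/(3-2\al)$.

Suppose an eigenvector of $L$ lies in $\ker\cB$. By \eqref{eigv} and \eqref{LRi}, there are then two eigenfunctions $\f,\f'$, with distinct eigenvalues $4\ka,4\ka'$, such that $G_\f+G_{\f'}=0$ on $\Gamma_1$. This identity continues to $\cR$. Applying $\cT_{\ka,\ka'}$, we get $\psi[G_\f]=0$. Hence $G_\f=0$, contrary to \eqref{LRi}.

It remains to prove \eqref{win}. We use a standard consequence of the two-constants and three-circles theorems. If $h$ is holomorphic in the unit disk, $|h|\le1$, and $I\subset[-1/2,1/2]$ is an interval of length $\ell$, then
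\begin{equation}\label{small}
\sup_{|t|\le1/2}|h|\le C\Big(\frac1\ell\int_I|h|\Big)^{c/\log(2/\ell)}.
\end{equation}
Along a fixed chain of disks, smallness then propagates with a fixed H\"older exponent.

Let $V=(V^-,V^+)\in\mathcal W_\mu$ with $\|V\|=1$. Put
$$k=\mu^{\si_\al},\qquad\varepsilon=\sup_l\|\cB D_\mu^lV\|.$$
We may assume $\varepsilon\le1$. Let $G^\pm_l$ be the function $G_\f$ for $\f=D_\mu^lV^\pm$. By Lemma \ref{cont} and the Weyl law, these functions are bounded by $e^{Ck}$ near $\Gamma$ and on $\cR$, uniformly in $l$. The sum $G_l^-+G_l^+$ has norm at most $\varepsilon$ in $L^2(\Gamma_1)$. Propagating from $\Gamma_1$ to the focus, we get
\begin{equation}\label{sum}
\sup_{|t|<t_0}|G_l^-+G_l^+|\le e^{Ck}\varepsilon^c,\qquad l\ge0 .
\end{equation}

By \eqref{inv}, Lemma \ref{sep} applies with $K=Ck^2$ to
$$\cT(\la)=\cT_{\om^-(\la)/4,\ \om^+(\la)/4},\qquad|\la-\mu|\le\mu/2 .$$
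So $\cT(\la)=\sum_i\cT_i\,(8(\la/\mu-1))^i$, with $\|\cT_i\|\le C4^{-i}$. On a slow mode of rate $\la$, the map $\cT(\la)$ returns $\psi$. On a fast mode of rate $\la$, it returns $0$. Summing over the modes of $D_\mu^lV$, we obtain
$$\psi[G_l^-]=\sum_{i\ge0}\cT_i\big(G^-_{l+i}+G^+_{l+i}\big).$$
By \eqref{sum}, $\|\psi[G_l^-]\|_{L^1(0,r)}\le e^{Ck}\varepsilon^c$.

As a function of $t$, $\psi[G_l^-]$ is holomorphic in a fixed disk and bounded by $e^{Ck}$. We apply \eqref{small} on the interval $r^{1/m}/2\le t\le r^{1/m}$, whose length is at least $\mu^{-C}$. We then divide by $c_1-c_2$ on a fixed circle where this function has no zero, and propagate back to $\Gamma$. The result is
$$\sup_\Gamma|G_l^-|\le e^{Ck}\varepsilon^{c/\log\mu},\qquad l\ge0 .$$
Since $G_l^-+G_l^+$ is small on $\Gamma_1$, a bound of the same form holds for $\|G_l^+\|_{L^2(\Gamma_1)}$. Now \eqref{win1}, applied to $V^-$ and to $V^+$, gives $1\le e^{Ck}\varepsilon^{c/\log\mu}$. Thus
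$$\varepsilon\ge\exp(-C\mu^{\si_\al}\log\mu),$$
and \eqref{win} holds for every $\si_1>\si_\al$. $\Box$

\medskip
{\bf Proof of Corollary \ref{C1}:} Let $P$ be the polynomial, and $n$ its degree. Put
$$\tilde P(z,w)=P\Big(\frac{z+w}2,\frac{z-w}{2i}\Big).$$
The coefficient of $w^n$ is the value of the top degree part of $P$ at $(1/2,i/2)$, and by hypothesis this is not zero. Since $\tilde P(z,S(z))=0$, the function $S$ is a branch of an algebraic function that is bounded on bounded sets. So all its finite singularities have the form \eqref{puiseux}.

If $\Omega$ had no focus, $S$ would continue along every path in $\Omega$. By the monodromy theorem it would be holomorphic in $\Omega$. This contradicts $\int_\Gamma S\,dz=\int_\Gamma\bar z\,dz=2i|\Omega|$. $\Box$

\section{The disk, and systems of heat equations}

{\bf Proof of Theorem \ref{T3}:} In this proof $\om_i$ denotes the $i$-th radial eigenvalue, so that $\om_{i+1}/\om_i\to1$. We normalize the radial eigenfunctions by $\pa_\nu\f_i=1$.

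Let $\rho_1<\rho_2$ be points of $I_\al$. For large $j$,
$$\la^+(\om_j;\rho_2)\ge(\rho_2/\rho_1)\,\la^+(\om_j;\rho_1).$$
So there is an index $i\ne j$ with
$$\la^+(\om_j;\rho_1)<\la^-(\om_i;\rho_1)<\la^+(\om_j;\rho_2).$$
Since $\la^-$ decreases with $\rho$, the rates $\la^-(\om_i)$ and $\la^+(\om_j)$ take a common value $\la$ at some $\rho\in(\rho_1,\rho_2)$. For this $\rho$, the function $w=e^{-\la t}(\f_i-\f_j)$ solves \eqref{adj} and has $\pa_\nu w=0$. Such values of $\rho$ are therefore dense in $I_\al$.

Suppose every state can be brought to rest in some fixed time. By \eqref{mom} and the uniform boundedness principle, there are positive integers $T,M$ such that
\begin{equation}\label{nec}
\|w(T)\|_{X^1}\le M\|\pa_\nu w\|_{L^2(\Gamma\times(0,T))}
\end{equation}
for all solutions of \eqref{adj} that involve finitely many eigenfunctions. For fixed Cauchy data, both sides are continuous in $\rho$. So the set of $\rho$ for which \eqref{nec} fails is open, and it contains the dense set found above. The intersection of these sets over $T$ and $M$ is the required $G_\delta$. $\Box$

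\medskip
{\bf Proof of Theorem \ref{T4}:} Consider the system
$$L=d_1A\oplus\dots\oplus d_nA,\qquad\cB W=\sum_i\pa_\nu W_i|_{\Gamma_1}.$$
After multiplying each component by a constant, this is the adjoint of \eqref{heat}. By duality and Proposition \ref{P2}, it is enough to show that it has order less than $1$.

For $n=1$ the order is at most $1/2$, by Lemma \ref{branch}. Suppose the first $n-1$ components form a system of order at most $1-2^{1-n}$. By the Weyl law, its counting function is $O(\La)$. So by Proposition \ref{P1}, the full system has order at most $1-2^{-n}$ for all $d_n$ outside a set of Hausdorff dimension zero. This proves the assertion for $n=2$. Condition $(K_\si)$ defines a Borel set of parameters, so induction and Fubini's theorem prove it for all $n$.

Finally, if $n=2$ and $d_1\ne d_2$, then $L$ is a constant multiple of the operator of a plate system with $\al=1$ and $\rho>2$. When $\Omega$ has a focus, Section 4 shows that it has order at most $1/2$. $\Box$

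\section{Appendix}

{\bf Proof of Proposition \ref{P2}:} Choose $\si<\si_1<\si_2$ with $(1+\beta)\si_2<\beta$. Let $\La$ be large, so that $\|Z\|\le1$ on $\cH_\La$, and put $n=\lfloor\La^{\si_1}\rfloor$.

For $W\in\cH_\La$, let $y(s)=\cB e^{-sZ}W$. On $[0,1]$, this function differs from its Taylor polynomial of degree $3n$ by at most $C\La^p\|W\|/(3n)!$. The coefficients of a polynomial of degree $3n$ are bounded by $C^n$ times its norm in $L^2(0,1)$, as one sees by expanding in Legendre polynomials. Hence
$$N_n(W)\le C^nn!\Big(\|y\|_{L^2(0,1;Y)}+\frac{\La^p}{(3n)!}\|W\|\Big).$$
We insert this in $(K_{\si_1})$. The last term is absorbed, and for large $\La$ we get
\begin{equation}\label{low}
\|W\|\le e^{\La^{\si_2}}\|\cB e^{-tL}W\|_{L^2(0,1/\La;Y)},\qquad W\in\cH_\La .
\end{equation}

The rest is the argument of \cite{LR,M2}. Let $W$ be any finite combination of generalized eigenvectors, and write $W(t)=e^{-tL}W$. For small $\tau$, take $\La=\tau^{-1-\beta}$. Then
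$$\La\tau=\tau^{-\beta},\qquad\La^{\si_2}=o(\tau^{-\beta}),\qquad1/\La\le\tau/2 .$$
We apply \eqref{low} to the component of $W(\tau/2)$ in $\cH_\La$. For $t\ge\tau/2$, the complementary component of $W(t)$ and its image under $\cB$ both have norm at most $e^{-\La\tau/3}\|W\|$. So for each $\epsilon>0$ and all small $\tau$,
$$\|W(\tau)\|^2\le e^{\epsilon\tau^{-\beta}}\int_0^\tau\|\cB W(t)\|^2dt+e^{-\tau^{-\beta}/2}\|W\|^2 .$$
Take $\epsilon=2^{-\beta-1}$ and $\theta(\tau)=e^{-\epsilon\tau^{-\beta}}$. Applying the last inequality to $W(\tau)$ in place of $W$, we find
$$\theta(\tau)\|W(2\tau)\|^2-\theta(\tau/2)\|W(\tau)\|^2\le\int_\tau^{2\tau}\|\cB W(t)\|^2dt .$$
For small $T$, we sum this over $\tau=T/4,\,T/8,\dots$. The sum telescopes, and gives
$$\theta(T/4)\|W(T/2)\|^2\le\int_0^{T/2}\|\cB W(t)\|^2dt .$$
Since $\|L^2W(T)\|\le CT^{-2}\|W(T/2)\|$, this proves \eqref{obs} for small $T$. It follows for all $T$ because the semigroup is bounded. $\Box$

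\end{document}
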